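# A Forecast Is Enough: Closed-Form Budget Allocation for Multi-Turn LLM Evaluation Within an Optimal Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn evaluation of large language models (LLMs) can be made cheaper by abandoning conversations at random and reweighting the survivors. A recent method, DAPRO, uses a pilot sample to learn how to turn a survival model's output into continuation probabilities. A survival model says how likely the event is, but the best allocation also depends on when that uncertainty will be resolved. We ask how much this missing information is worth, and show that the answer is a factor of two in variance. We introduce *Accumulated-Precision Roulette* (APR), a closed-form policy that keeps one running sum per conversation. With exact forecasts, its variance is at most twice that of any unbiased procedure with the same expected budget, for every distribution and horizon. The competitor may know the distribution and coordinate all conversations. No procedure given the same survival model improves the factor, however much pilot data it collects, and we determine the exact worst-case variance as a function of the oracle variance. The guarantee extends to the coverage gap of lower predictive bounds and degrades with forecast error at a rate independent of the horizon. In contrast, policies based on the hazard, or on the current survival curve alone, can lose a factor polynomial in the horizon.

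## 1 Introduction

Whether a model can be jailbroken, or whether an agent finishes its task, may become clear only after hundreds of turns, and each turn must be paid for. Feldman and Romano [1] reduce this cost by stopping conversations at random as they unfold. Their method, DAPRO, has two ingredients. A pre-trained survival model forecasts the event from the conversation so far, and a pilot phase learns to convert its output into a probability of continuing. They prove that the resulting inference is valid, but do not bound the distance between the learned policy and the best one.

There is reason to expect this distance to be large. Two conversations can have identical survival curves even though one will be settled by the next turn and the other only after a hundred more. They deserve different budgets, and a perfect survival model cannot tell them apart. We therefore ask: *given the survival model, how much can be gained by knowing everything else about the conversation?* The answer also limits what can be gained by designing better scores, a direction proposed in [1].

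The gain is at most a factor of two. Let $m_s$ be the probability of the event given the first $s$ turns. It suffices to run a conversation through turn $t$ with probability

$$
\Big(1+2\lambda\sum_{s<t}\frac{1}{m_s(1-m_s)}\Big)^{-1/2},
$$

where the scalar $\lambda$ sets the budget. Classical allocation rules weigh uncertainty against the cost still to come. This rule uses only the turns already played.

### 1.1 Our contribution

- **A closed-form policy within a factor of two.** APR has at most twice the variance of the best unbiased procedure of equal cost. For lower predictive bounds (LPBs), its coverage gap is within $\sqrt2$ of the best that the bound of [1] allows.
- **Matching lower bound.** The factor two is optimal. More precisely, if the oracle inflates the full-data variance by $x$, the best inflation that can be guaranteed from the survival model is an explicit function $F(x)\in[2x-1,\,2x-0.72]$.
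- **No pilot phase.** The parameter $\lambda$ can be tuned during the evaluation, and the expected budget is respected whatever the quality of the model.
- **Separation from existing policies.** With horizon $n$, policies that use DAPRO's default score can lose a factor $\Omega(n)$. Memoryless maps from the survival curve to a continuation probability can lose $\Omega(\sqrt n)$.

### 1.2 Problem setup

A conversation starts from a prompt $X$ and lasts at most $n$ turns. Let $H(t)$ be the history after $t$ turns, with $H(0)=X$, and let $\mathcal F_t=\sigma(H(t))$. Histories take finitely many values. Let $T$ be the event time. A conversation is needed only up to turn $b=\min\{T,f(X)\}$, for a given $f(X)\in\{1,\dots,n\}$.

The target is $p=\mathbb E A\in(0,1)$, where the indicator $A$ is determined by $H(b)$. For the event rate, $f\equiv n$ and $A=\mathbb I\{T\le n\}$. For LPBs, $f$ is the prior quantile of [1] and $A=\mathbb I\{T<f(X)\}$. An *exact survival model* returns the conditional law of $T$ given $H(t)$, and hence the *forecast* $m_t=\mathbb E[A\mid\mathcal F_t]$. We write $D_0=m_0-p$ and $D_t=m_t-m_{t-1}$.

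A *policy* is a sequence of reach probabilities $1=\rho_0\ge\rho_1\ge\dots\ge0$, with $\rho_t$ determined by $H(t-1)$. After turn $t-1$, it buys turn $t$ with probability $\rho_t/\rho_{t-1}$. Let $O_t$ indicate that turn $t$ is bought. The expected cost is

$$
\mathcal B(\rho)=\mathbb E\sum_{t=1}^b\rho_t .
$$

We have $N$ i.i.d. conversations and an expected budget of $B=N\bar B$ turns. A *procedure* is more general than a policy. It sees all $N$ prompts and repeatedly chooses a conversation to extend, using everything seen so far and an independent random seed. It may pause and resume conversations, and it finally outputs an estimate $\hat\mu$. It is *unbiased* if $\mathbb E\hat\mu=\mathbb E A$ under every law with the same support as the true one, with any model it uses held fixed.

## 2 Background

We use the two estimators of [1]. The Horvitz–Thompson (HT) estimator is $AO_b/\rho_b$. The sequential augmented (AHT) estimator is $\tilde A=m_0+\sum_{t=1}^bO_tD_t/\rho_t$. The second moment of the former and the variance of the latter are

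$$
L_{\rm HT}(\rho)=\mathbb E\frac{A}{\rho_b},\qquad L_{\rm AHT}(\rho)=\mathbb E\sum_{t=0}^b\frac{D_t^2}{\rho_t},
$$

with $0/0=0$. The second formula holds because the terms of $\tilde A$ are martingale differences.

The HT loss controls coverage. Suppose that the policy is fixed before calibration, that the candidate bounds are continuous and non-decreasing in their quantile level, and that $\nu=L_{\rm HT}(\rho)>\alpha^2$. By the general coverage theorem of [1], with probability at least $1-\delta$ the calibrated LPB has coverage at least $1-\alpha-\operatorname{gap}(\nu)$, where

$$
\operatorname{gap}(\nu)=\frac{\log(1/\delta)}{3N}+\sqrt{\frac{\log^2(1/\delta)}{9N^2}+\frac{2(\nu-\alpha^2)\log(1/\delta)}{N}} .
$$

Both losses have the form $L(\rho)=\mathbb E\sum_{t=0}^bd_t/\rho_t$ with $d_t\ge0$. Define the full-data loss $L_0=\mathbb E\sum_{t=0}^bd_t$ and the remaining loss $V_t=\mathbb E[\sum_{t<s\le b}d_s\mid\mathcal F_t]$.

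| | $d_t$ | $V_t$ for $t<b$ | $L_0$ |
|---|---|---|---|
| HT | $A\,\mathbb I\{t=b\}$ | $m_t$ | $p$ |
| AHT | $D_t^2$ | $m_t(1-m_t)$ | $p(1-p)$ |

Our benchmark is the oracle loss $L^*(\bar B)=\inf\{L(\rho):\mathcal B(\rho)\le\bar B\}$, taken over all policies. Statements about $L$ without a subscript hold for both losses. Appendix A discusses further related work.

## 3 Proposed Method

### 3.1 The acquisition policy

For $\lambda>0$, APR uses the reach probabilities

$$
\rho^\lambda_t=(1+2\lambda Q_t)^{-1/2},\qquad Q_t=\sum_{s=0}^{t-1}\frac1{V_s},\tag{1}
$$

with $\rho_t^\lambda=0$ if $Q_t=\infty$. The sum $Q_t$ acts as a clock that runs quickly when little is left to learn. We borrow this clock from Ma and Tzamos [2], who use a sum of reciprocals to stop a supermartingale in a generalization of ski rental.

### 3.2 Meeting the budget

The cost of (1) is monotone in $\lambda$, so $\lambda$ can be chosen on held-out conversations. For metric estimation, it can instead be paced online. Set

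$$
\zeta=4\sqrt{n\log N/B},\qquad \eta=\zeta/n,\qquad B_0=\bar B/(1+\zeta)^2,\qquad\lambda_1=\eta/(2N).
$$

For $i=1,\dots,N$, run conversation $i$ under $\rho^{\lambda_i}$, let $\tilde T_i$ be the number of turns bought, and update

$$
\lambda_{i+1}=\lambda_i\,\frac{1+\eta\tilde T_i}{1+\eta B_0}.\tag{2}
$$

The output is $\hat\mu=N^{-1}\sum_i\tilde A_i$.

### 3.3 Theoretical guarantees

Forecasts are exact unless stated otherwise. The proofs are in Appendix B.

**Theorem 1 (Factor two).** *For every law, horizon and $\lambda>0$,*

$$
L(\rho^\lambda)\le 2L^*\big(\mathcal B(\rho^\lambda)\big)-L_0/2 .
$$

**Corollary 1 (Coverage gap).** *For LPBs with $\alpha\le\min\{p,1/2\}$, the coverage gap of $\rho^\lambda$ is at most $\sqrt2$ times that of any policy of no greater cost.*

The oracle in Theorem 1 treats conversations independently. The next result shows that coordinating them cannot help.

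**Theorem 2 (The benchmark covers all procedures).** *Every unbiased procedure that buys at most $N\bar B$ turns in expectation has $N\operatorname{Var}\hat\mu\ge L^*_{\rm AHT}(\bar B)$.*

**Theorem 3 (Budget validity without a pilot).** *Let $N\ge2$, $\bar B\le n$ and $\zeta\le1$. For arbitrary forecasts, APR with pacing buys at most $B$ turns in expectation. With exact forecasts, it is unbiased and*

$$
N\operatorname{Var}\hat\mu\le2(1+\zeta)^2L^*_{\rm AHT}(\bar B)+N^{-2}.
$$

We next determine exactly what a survival model can guarantee. Let $W$ be the Lambert function, so that $W(z)e^{W(z)}=z$. For $0<r\le1$ and $x>1$, define

$$
a_r=\frac{(1+r)^2}{2r},\qquad y_r=W(re^{r-a_r}),\qquad F(x)=\min_{0<r\le1}\{1+y_r+a_r(x-1)\}.
$$

Since $a_r\ge a_1=2$, we have $2x-1\le F(x)\le2x-1+W(1/e)$, where $W(1/e)\approx0.278$.

**Theorem 4 (Exact worst case).** *Fix $x>1$.*

*(a) There is a function $g$, depending only on $x$, such that the policy $\rho_t=1/g(\lambda Q_t)$, $t\ge1$, has $L(\rho)\le F(x)L_0$ whenever $L^*(\mathcal B(\rho))\le xL_0$. For fixed $n$ and $\bar B\le n$, its paced version respects the budget and has $N\operatorname{Var}\hat\mu\le F(x)L_0+o(1)$ as $N\to\infty$, uniformly over laws with $L^*_{\rm AHT}(\bar B)\le xL_0$.*

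*(b) For every $\epsilon>0$ there are $n$, $\bar B\le n$ and $p$ such that the following holds for every $N$. There is a finite family of laws with event rate $p$, a common exact survival model, and $L^*(\bar B)\le xL_0$. Any procedure that is unbiased and respects the budget under each of these laws has, under one of them,*

$$
N\operatorname{Var}\hat\mu\ge(F(x)-\epsilon)\,p(1-p).
$$

*Likewise, suppose that a procedure respects the budget and runs each conversation under a policy learned from the earlier ones. Under one of the laws, the average expected HT loss of these policies is at least $(F(x)-\epsilon)p$.*

Since $F(x)/x\to2$, the constant in Theorem 1 cannot be lowered. Part (b) places no restriction on the features that a procedure computes or on the size of its pilot.

Finally, suppose that APR and the estimator use inexact forecasts $\hat m_t$, with $\hat m_b=A$. Let $\hat\rho$ be the resulting policy, and let $\hat L$ be the HT second moment or the AHT variance. As in [1], both estimators stay unbiased as long as the reach probabilities are positive.

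**Proposition 1 (Inexact forecasts).**

*(a) If the odds of $\hat m_t$ are always within a factor $\kappa\ge1$ of the odds of $m_t$, then $\hat L\le\frac12(1+\kappa)^2L^*(\mathcal B(\hat\rho))$.*

*(b) Suppose that $\hat\rho$ is floored at $\rho_{\min}>0$ and that $\mathbb E|\hat m_\tau-m_\tau|\le\epsilon$ for all stopping times $\tau\le b$. Then $\hat L\le2L(\rho')+2\epsilon/\rho_{\min}$ for every policy $\rho'\ge\rho_{\min}$ of no greater cost.*

## 4 Comparison with existing policies

DAPRO's default score is the hazard $\mathbb P(T=t\mid\mathcal F_{t-1})$. Call a policy *hazard-based* if $\rho_t$ depends only on $t$ and the hazards of turns $1,\dots,t$. This class contains the event-rate policy implemented in [1], including its floor and cap.

Call a policy *memoryless* if $\rho_t/\rho_{t-1}$ depends only on $t$ and the conditional law of $T$ given $\mathcal F_{t-1}$. This class contains the basic score-to-probability maps of [1], for any score computed from the current survival curve.

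**Proposition 2.** *For every $n\ge2$, there are a law and a budget for which every feasible hazard-based policy has $L\ge\frac{n-1}2L^*$. There are also a law and a budget for which every feasible memoryless policy has $L\ge\frac{\sqrt n}{100}L^*$.*

*Proof.* The target is the event rate. Every policy has $L_{\rm AHT}\le L_{\rm HT}$, by (4) in Appendix B. It therefore suffices to bound $L^*_{\rm HT}$ from above and $L_{\rm AHT}$ from below.

*Hazard-based policies.* A visible fraction $1/n$ of the prompts have the event at turn $n$ with probability $1/2$. There are no other events, and earlier turns reveal nothing. Let $\bar B=1$. Running only these prompts gives $L^*_{\rm HT}=1/(2n)$. All hazards before turn $n$ vanish, so a hazard-based policy has a constant $\rho_{n-1}\le1/(n-1)$. Hence $L_{\rm AHT}\ge(n-1)/(4n)$.

*Memoryless policies.* A prompt is *rare* with probability $1/n$ and *common* otherwise. At turn 1, a rare prompt has the event with probability $1/2$ and otherwise enters a waiting state. A common prompt enters the waiting state with probability $1/n$ and otherwise is revealed to have no event. A waiting conversation reveals nothing until turn $n$, when the event occurs with probability $1/n$. Let $\bar B=4/n$.

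Consider the policy that buys the first turn of every rare prompt, gives reach $1/n$ to all other unresolved turns, and drops resolved conversations. It is feasible and has $L_{\rm HT}\le2/n$.

A memoryless policy buys turn 1 with probability $\rho_R$ or $\rho_C$ according to the type. It then carries a waiting conversation through turn $n$ with a probability $z$ common to both types. The budget forces $\rho_C\le8/n$ and $\rho_Rz\le16/n$. Keeping only turn 1 of the rare prompts and turn $n$ of the common ones,

$$
L_{\rm AHT}\ge\frac1{16n\rho_R}+\frac1{4n^2\rho_Cz}\ge\frac1{16n\rho_R}+\frac{\rho_R}{512}\ge\frac1{46\sqrt n}.\qquad\square
$$

The second example shows why memory is needed. Two conversations with the same survival curve must be treated differently when one of them already carries a large weight.

## 5 Discussion and impact statement

Given an accurate survival model, one running sum brings budget allocation within a factor of two of any unbiased procedure. Policy learning and richer scores can recover at most that factor, and on some distributions they recover essentially none of it.

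This work is theoretical, and we have not tested APR on LLM conversations. Its efficiency depends on the forecasts, so a learned policy may do better when the model is poor. The pacing constants are conservative: $\zeta\approx0.65$ for $n=200$, $N=3000$ and $\bar B=20$, a setting used in [1]. Corollary 1 compares coverage guarantees and makes no claim about the realized coverage error. Our lower bounds do not cover biased estimators or procedures that branch a conversation into several continuations.

A safety evaluation that trusts its forecasts will spend little on conversations that the model wrongly considers safe. Such applications should use the floor of Proposition 1(b).

## A Additional related work

Static allocation for time-to-event bounds was introduced in [3], and an online variant with one observation probability per task appears in [4]. Active inference [5] and Neyman allocation for LLM benchmarks [6] also decide which complete observations to buy. In our setting, a decision is made at every turn.

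In Monte Carlo simulation, random abandonment with reweighting is called Russian roulette. Rhee and Glynn [7] and Kahalé [8] compute the best truncation law that is independent of the path. Kahalé also analyzes reach probabilities proportional to the square root of the residual variance divided by the elapsed cost [8, Proposition 2.5]. This is the closest non-adaptive relative of (1). Prangle [9] finds the best path-dependent probability at a single checkpoint. It involves the expected remaining cost, which is estimated from a pilot. We compete with all path-dependent policies over any number of checkpoints, without estimating remaining costs.

Ma and Tzamos [2] minimize the price paid for information plus the value of a supermartingale at stopping. They obtain competitive ratios of $2$ for deterministic rules and $e/(e-1)$ for randomized ones. Mixing their rule over a range of prices suggests (1). Our objective involves reciprocal reach probabilities under a budget constraint, and the ratio two is optimal even with randomization and learning.

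Theorem 2 is an information inequality in the tradition of [10, 11]. For a fixed policy, it reduces to the efficiency bound for monotone missing data [12]. Update (2) is a form of dual pacing [13].

## B Theory

We write $\Delta Y_t=Y_t-Y_{t-1}$, discard null histories, and set any product with a vanishing factor to zero. Note that $d_t>0$ implies $V_s>0$ for all $s<t$.

### B.1 The factor-two guarantee

We first record how to charge each turn to the loss that comes after it.

**Lemma 1.** *If each $Y_s$ is determined by $H(s-1)$, then*

$$
\mathbb E\sum_{s=1}^bV_{s-1}Y_s=\mathbb E\sum_{t=0}^bd_t\sum_{s=1}^tY_s.\tag{3}
$$

*In particular, with $w_t=1/\rho_t$,*

$$
L(\rho)=L_0+\mathbb E\sum_{t=1}^bV_{t-1}\Delta w_t.\tag{4}
$$

*Proof.* By the tower property, $\mathbb E[V_{s-1}Y_s]=\mathbb E[Y_s\sum_{s\le t\le b}d_t]$. Sum over $s$, noting that $V_{s-1}=0$ for $s>b$. For (4), take $Y_s=\Delta w_s$. $\square$

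Let $g:[0,\infty)\to[1,\infty)$ be continuous, non-decreasing and unbounded. Put $g(\infty)=\infty$ and $G(q)=\int_0^q ds/g(s)$. Call $g$ *$(a,\beta)$-admissible* if

$$
g(q)+G(q)\le\beta+a(u-1)+q/u\qquad\text{for all }q\ge0,\ u\ge1.\tag{5}
$$

**Theorem 5 (General comparison).** *Let $g$ be $(a,\beta)$-admissible, and let $\rho_t=1/g(\lambda Q_t)$ for $t\ge1$. Then every policy $\rho'$ satisfies*

$$
L(\rho)+\lambda\mathcal B(\rho)\le\beta L_0+a\big(L(\rho')-L_0\big)+\lambda\mathcal B(\rho').\tag{6}
$$

*Proof.* Assume $L(\rho')<\infty$. Apply (3) with $Y_s=\rho_s\,\mathbb I\{V_{s-1}>0\}/V_{s-1}$. Since $\rho_s=0$ when $V_{s-1}=0$, and $g$ is non-decreasing,

$$
\lambda\mathcal B(\rho)=\mathbb E\sum_td_t\sum_{s\le t}\frac{\lambda\Delta Q_s}{g(\lambda Q_s)}\le\mathbb E\sum_td_t\,G(\lambda Q_t).
$$

The same identity for $\rho'$, together with the monotonicity of $\rho'$, gives

$$
\mathcal B(\rho')\ge\mathbb E\sum_td_t\sum_{s\le t}\rho'_s\Delta Q_s\ge\mathbb E\sum_td_t\,\rho'_tQ_t.
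$$

Also $L(\rho)\le\mathbb E\sum_td_t\,g(\lambda Q_t)$, because $g(0)\ge1$. Now apply (5) with $q=\lambda Q_t$ and $u=1/\rho'_t$, multiply by $d_t$, sum over $t$, and take expectations. $\square$

*Proof of Theorem 1.* For $g(q)=\sqrt{1+2q}$ we have $G=g-1$. For $u\ge1$,

$$
2g\le2u+\frac{g^2}{2u}\le2u+\frac12+\frac qu .
$$

So $g$ is $(2,3/2)$-admissible. Apply (6) to all $\rho'$ with $\mathcal B(\rho')\le\mathcal B(\rho^\lambda)$. $\square$

*Proof of Corollary 1.* Since $\alpha^2\le p/2$, Theorem 1 gives $L_{\rm HT}(\rho^\lambda)-\alpha^2\le2(L^*_{\rm HT}-\alpha^2)$. Substitute this into the formula for the gap. $\square$

**Remark (Other metrics).** The proof of Theorem 1 uses only $d_t\ge0$. It therefore covers real-valued targets, such as the restricted mean time-to-event, with $V_t$ the conditional variance. It also covers the total variance of several targets, with $V_t$ the sum of their conditional variances.

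### B.2 Proof of Theorem 2

**Step 1: Every procedure induces a policy.** Let $O_{it}$ indicate that turn $t$ of conversation $i$ is ever bought, with $O_{i0}=1$. Let $Z_i$ consist of the seed and all the other conversations. Two runs that agree on $Z_i$ and $H_i(t-1)$ coincide until that turn is bought. Hence $O_{it}$ is a function of $Z_i$ and $H_i(t-1)$.

Since $Z_i$ is independent of conversation $i$, the probability $\mathbb P(O_{it}=1\mid H_i(n))$ is a function of $H_i(t-1)$. It is non-increasing in $t$. The average of these functions over $i$ is therefore a policy $\bar\rho$, and the procedure buys $N\mathcal B(\bar\rho)$ turns in expectation.

**Step 2: Perturbing the law.** Fix $M\ge1$ and let $\gamma_t=\min\{1/\bar\rho_t,M\}$. For $|\theta|<1/M$, define

$$
\frac{dP_\theta}{dP}=\prod_{t=0}^b(1+\theta\gamma_tD_t).
$$

Each factor is positive and has conditional mean one, so $P_\theta$ is a law with the same support as the true law $P$. The derivative of $P_\theta(A=1)$ at zero is

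$$
\ell:=\mathbb E\Big[A\sum_t\gamma_tD_t\Big]=\mathbb E\sum_t\gamma_tD_t^2 .
$$

**Step 3: The information inequality.** Assume that $\hat\mu$ has finite variance. Given the seed, the probability of a transcript is the product of the probabilities of its prompts and transitions. Its likelihood ratio is thus $\prod_{i,t}(1+\theta O_{it}\gamma_{it}D_{it})$. Differentiating the unbiasedness identity at zero gives $\mathbb E[\hat\mu\Sigma]=\ell$, where $\Sigma=\sum_{i,t}O_{it}\gamma_{it}D_{it}$.

Listed in order of acquisition, the terms of $\Sigma$ are martingale differences. So $\mathbb E\Sigma=0$ and

$$
\mathbb E\Sigma^2=N\,\mathbb E\sum_t\bar\rho_t\gamma_t^2D_t^2\le N\ell .
$$

Cauchy–Schwarz gives $N\operatorname{Var}\hat\mu\ge\ell$. Letting $M\to\infty$,

$$
N\operatorname{Var}\hat\mu\ge L_{\rm AHT}(\bar\rho)\ge L^*_{\rm AHT}(\bar B).\qquad\square\tag{7}
$$

### B.3 Proof of Theorem 3

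We treat any $(a,\beta)$-admissible $g$ with $g(q)\ge\sqrt{2rq}$ for some $r\in(0,1]$, using $\zeta=4\sqrt{n\log(N/r)/B}\le1$. Theorem 3 is the case $g(q)=\sqrt{1+2q}$ and $r=1$.

Let $c_i$ be the expected cost of conversation $i$ given the earlier ones. By (2),

$$
\mathbb E\lambda_{N+1}-\lambda_1=\frac{\eta}{1+\eta B_0}\,\mathbb E\sum_{i=1}^N\lambda_i(c_i-B_0).\tag{8}
$$

**Step 1: Budget.** Any forecasts give $Q_t\ge t$. Hence $c_i\le\sqrt{2n/(r\lambda_i)}$, and maximizing over $\lambda_i$ gives $\lambda_i(c_i-B_0)\le n/(2rB_0)$. The condition $\zeta\le1$ implies $NB_0\ge B/4\ge n$. So (8) yields

$$
\mathbb E\lambda_{N+1}/\lambda_1\le1+N^3/r\le(N/r)^4 .
$$

Next, $\log(1+\eta\tilde T_i)\ge\eta\tilde T_i/(1+\zeta)$ and $\log(1+\eta B_0)\le\eta B_0$. Taking logarithms in (2), summing, and using Jensen's inequality,

$$
\frac{\mathbb E\sum_i\tilde T_i}{1+\zeta}\le NB_0+\frac{4\log(N/r)}\eta=NB_0+\frac{\zeta B}4\le(1+\zeta)NB_0 .
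$$

The expected cost is thus at most $(1+\zeta)^2NB_0=B$.

**Step 2: Variance.** With exact forecasts, $\rho_t=0$ only where $D_t=0$. So $\tilde A_i$ has mean $A_i$ given $\lambda_i$ and any trajectory in the support, and the procedure is unbiased. The terms $\tilde A_i-p$ are martingale differences whose conditional variances are the AHT losses of the policies used.

By (8) and $\eta B_0\le1$, we have $\mathbb E\sum_i\lambda_i(B_0-c_i)\le2\lambda_1/\eta=1/N$. Averaging (6) over $i$, against policies of cost at most $B_0$, gives

$$
N\operatorname{Var}\hat\mu\le\beta L_0+a\big(L^*_{\rm AHT}(B_0)-L_0\big)+N^{-2}.\tag{9}
$$

Finally, dividing $\rho_1,\rho_2,\dots$ by $(1+\zeta)^2$ shows that $L^*(B_0)\le(1+\zeta)^2L^*(\bar B)$. $\square$

### B.4 Proof of Theorem 4

**Step 1: The optimal profiles.** Fix $r\in(0,1]$, write $a=a_r$, and define

$$
g(q)=\begin{cases}1+W(re^{r+q-a}),&q\le a,\\ \sqrt{2rq},&q\ge a,\end{cases}\qquad u(q)=\max\{1,\sqrt{q/a}\}.
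$$

Both branches of $g$ equal $1+r$ at $q=a$. On $[0,a]$, the function $y=g-1$ satisfies $y'=y/(1+y)$. Beyond $a$, we have $g'=r/g$. In both ranges,

$$
g'+1/g=1/u.\tag{10}
$$

The value $u(q)$ minimizes $a(u-1)+q/u$ over $u\ge1$. The minimum is $q$ for $q\le a$ and $2\sqrt{aq}-a$ for $q\ge a$, so its derivative is $1/u(q)$. Integrating (10),

$$
g(q)+G(q)=1+y_r+a\big(u(q)-1\big)+q/u(q).\tag{11}
$$

Hence $g$ is $(a_r,1+y_r)$-admissible. Moreover $g(q)\ge\sqrt{2rq}$, since $(g^2)'=2y\le2r$ on $[0,a]$ and $g(a)^2=2ra$. Choosing the $r$ that attains $F(x)$, part (a) follows from (6) and Appendix B.3.

**Step 2: A least favorable resolution time.** Now let $r<1$, and let $\Theta$ have survival function $S(q)=\exp(-\int_0^qg^{-2})$. For $q\ge a$ we have $S(q)=S(a)(q/a)^{-1/(2r)}$, so $\mathbb E\sqrt\Theta<\infty$.

The density of $\Theta$ is $S/g^2$, and (10) gives $-(S/g)'=S/(g^2u)$. Integration by parts then shows that

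$$
\mathbb Eg(\Theta)=\mathbb EG(\Theta)=\mathbb E\frac{\Theta}{u(\Theta)}=\int_0^\infty\frac Sg=:c .
$$

On $[0,a]$, the function $g^{-2}$ is the derivative of $\log\frac y{1+y}$. Hence $S(a)=\frac{y_r(1+r)}{(1+y_r)r}$, and

$$
\mathbb Eu(\Theta)=1+S(a)\int_1^\infty v^{-1/r}dv=1+\frac{(1+r)\,y_r}{(1-r)(1+y_r)}.
$$

This expression is continuous in $r$. It tends to $1$ as $r\to0$ and to $\infty$ as $r\to1$. Choose $r$ so that it equals $x$. Taking expectations in (11),

$$
c=1+y_r+a_r(x-1)\ge F(x).
$$

**Step 3: Discretization.** For $h>0$ and $n\ge2$, let $J=\min\{\lceil\Theta/h\rceil,n\}$ and $u_t=u(h(t-1))$. Let $\gamma_t=g(h(t-1))$ for $t<n$, and let $\gamma_n=0$. The hazard $g^{-2}$ is non-increasing, so

$$
\gamma_t^2\,\mathbb P(J=t)\le h\,\mathbb P(J\ge t)\qquad(1\le t\le n).\tag{12}
$$

We have $h(J-1)\le\Theta$, both $u(q)$ and $q/u(q)$ are non-decreasing, and $u(\Theta)$ is unbounded. Therefore

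$$
\mathbb Eu_J<x,\qquad\mathbb E[J/u_J]\le c/h+1.
$$

By dominated convergence, $\mathbb E\gamma_J\to c$ as $h\to0$ and $nh\to\infty$. Fix $h$ and $n$ such that, with $\bar B=c/h+3$, we have $\bar B\le n$ and

$$
(\mathbb E\gamma_J)^2/(h\bar B)>c-\epsilon.\tag{13}
$$

Set $p=1/n$.

**Step 4: The family.** Each table $j:\{1,\dots,K\}\to\{1,\dots,n\}$ defines a law $P_j$. The prompt $X$ is uniform on $\{1,\dots,K\}$, and $A$ is an independent Bernoulli$(p)$ variable. Turns before $j(X)$ are blank, and turn $j(X)$ reveals $A$. The event occurs at turn $n$ if $A=1$, and never otherwise. We take $f\equiv n$.

One survival model is exact for all tables. It puts mass $p$ on $T=n$ until $A$ is revealed, and mass $A$ afterwards.

Write $\mathbb E_j$ for expectation under $P_j$. Call a table *good* if

$$
\mathbb E_ju_{j(X)}\le x,\qquad\mathbb E_j\big[j(X)/u_{j(X)}\big]\le c/h+2,\qquad\mathbb E_j\gamma_{j(X)}\ge\mathbb E\gamma_J-K^{-1/3}.
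$$

Our family consists of the good tables. An oracle that knows $j$ can use the reach $1/u_{j(X)}$ throughout and stop once $A=0$ is revealed. For a good table, its cost is at most $c/h+2+pn=\bar B$, and either loss is at most $xL_0$.

**Step 5: The table cannot be learned.** Take a procedure that respects the budget on every good table. Let $\bar\rho$ be the policy that it induces under $P_j$, as in Appendix B.2. For both losses, Cauchy–Schwarz gives

$$
\frac{L(\bar\rho)}{L_0}\ge\mathbb E_j\frac1{\bar\rho_{j(X)}}\ge\frac{(\mathbb E_j\gamma_{j(X)})^2}{I_j},\tag{14}
$$

where, with $J_i=j(X_i)$,

$$
I_j=\mathbb E_j\big[\gamma_{j(X)}^2\bar\rho_{j(X)}\big]=\frac1N\sum_{i,t}\gamma_t^2\,\mathbb E_j\big[O_{it}\mathbb I\{J_i=t\}\big].
$$

Draw the entries of the table as independent copies of $J$. By Chebyshev's inequality, the table is good with probability $1-o(1)$ as $K\to\infty$.

Let $E_i$ be the event that $X_i$ differs from all the other prompts, so that $\mathbb P(E_i^c)\le N/K$. Given $E_i$, the variable $J_i$ has the law of $J$ and is independent of $(X_i,Z_i)$. On $\{J_i\ge t\}$, the first $t-1$ turns are blank, so $O_{it}$ equals a fixed function of $(X_i,Z_i)$. Thus (12) gives

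$$
\gamma_t^2\,\mathbb E\big[O_{it}\mathbb I\{J_i=t\}\mathbb I_{E_i}\big]\le h\,\mathbb E\big[O_{it}\mathbb I\{J_i\ge t\}\mathbb I_{E_i}\big]\le h\,\mathbb EO_{it}.
$$

Summing over $i$ and $t$,

$$
\mathbb EI_j\le h\bar B+hn\,\mathbb P(j\text{ is not good})+\frac NK\max_t\gamma_t^2=h\bar B+o(1).
$$

Since $I_j\ge0$, some good table has $I_j\le h\bar B+o(1)$. The error terms do not depend on the procedure. For $K$ large enough, (13) and (14) therefore give $L(\bar\rho)\ge(F(x)-\epsilon)L_0$ under that table.

The variance bound now follows from (7). For learned policies, $\bar\rho$ is their average expectation, and the HT bound follows from the convexity of $L$. $\square$

### B.5 Proof of Proposition 1

Write $w_t=1/\hat\rho_t$ and $e_t=|\hat m_t-m_t|$, and let $\hat V_t$ be computed from $\hat m_t$. By [1, Proposition 1], the AHT estimator has variance $\sum_{t\le b}(A-\hat m_{t-1})^2\Delta w_t$ given the trajectory. Together with (4), this gives, for both losses,

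$$
\hat L\le L(\hat\rho)+\mathbb E\sum_{t=1}^be_{t-1}^2\Delta w_t.\tag{15}
$$

Let $\rho'$ be a competing policy with $\mathcal B(\rho')\le\mathcal B(\hat\rho)$.

**Part (a).** Dropping the index $t$, write $\hat m=km/z$, where $k\in[1/\kappa,\kappa]$ and $z=1-m+km$. The ratio $\hat V/V$ is $k/z$ for HT and $k/z^2$ for AHT. Since $z$ lies between $1$ and $k$, both ratios lie in $[1/\kappa,\kappa]$. Hence $\rho^{\lambda/\kappa}/\kappa\le\hat\rho\le\rho^{\lambda/\kappa}$, and (6) gives

$$
L(\hat\rho)+\lambda\mathcal B(\hat\rho)\le\kappa\Big[L(\rho^{\lambda/\kappa})+\frac\lambda\kappa\mathcal B(\rho^{\lambda/\kappa})\Big]\le2\kappa L(\rho')+\lambda\mathcal B(\rho').
$$

So $L(\hat\rho)\le2\kappa L(\rho')$, which settles the HT case because $2\kappa\le(1+\kappa)^2/2$. For AHT, the inequality $z^2\ge4kV$ gives

$$
e^2=V^2(k-1)^2/z^2\le V(\kappa-1)^2/(4\kappa).
$$

Then (15) and (4) yield $\hat L\le\frac{(1+\kappa)^2}{4\kappa}L(\hat\rho)$, as required.

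**Part (b).** Let $u_t=1/\rho'_t$, and define the potential $\phi(u,w)=(2u-w)_+^2/(2u)$. It satisfies $0\le\partial_u\phi\le2$ and $-\partial_w\phi=(2-w/u)_+$. Put $\phi_t=\phi(u_t,w_t)$ and $\chi_t=\phi(u_t,w_{t-1})-\phi_t$. Then

$$
0\le\chi_t\le2\Delta w_t,\qquad 2\Delta w_t-\chi_t\le\frac{\Delta(w_t^2)}{2u_t},\qquad\chi_t\le2\Delta u_t-\Delta\phi_t .
$$

Since $\phi_t\ge0$ and $\phi_0=1/2$, the last inequality and Lemma 1 give

$$
\mathbb E\sum_tV_{t-1}\chi_t\le2\big(L(\rho')-L_0\big)+L_0/2.\tag{16}
$$

Let $\lambda'_t=\hat V_{t-1}\Delta(w_t^2)/2$. This lies in $[0,\lambda]$, and it equals $\lambda$ unless $w_t=1/\rho_{\min}\ge u_t$. Therefore

$$
\hat V_{t-1}(2\Delta w_t-\chi_t)\le\frac{\lambda'_t}{u_t},\qquad\frac{\lambda'_t}{w_t}\le\hat V_{t-1}\Delta w_t,\qquad\frac{\lambda-\lambda'_t}{w_t}\le\frac{\lambda-\lambda'_t}{u_t}.
$$

Adding these three inequalities,

$$
\hat V_{t-1}(\Delta w_t-\chi_t)+\lambda/w_t\le\lambda/u_t .
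$$

Replacing $\hat V_{t-1}$ by $V_{t-1}$ changes the left side by at most $e_{t-1}\Delta w_t$. Sum over $t\le b$, take expectations, and use (4) and (16). With $\mathcal E=\mathbb E\sum_{t\le b}e_{t-1}\Delta w_t$, this gives $L(\hat\rho)\le2L(\rho')+\mathcal E$. By (15), $\hat L\le2L(\rho')+2\mathcal E$.

Finally, let $\tau_z$ be the first $t<b$ with $w_{t+1}>z$, or $b$ if there is none. This is a stopping time, and $e_b=0$. Hence

$$
\mathcal E=\int_1^{1/\rho_{\min}}\mathbb E[e_{\tau_z}]\,dz\le\epsilon/\rho_{\min}.\qquad\square
$$
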